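# How Much Validation Data Does Distributionally Robust Data Valuation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust data valuation (Lin et al., 2024) values a training point by its effect on the worst-case error over a χ²-ball around the sampling distribution, with the aim of dispensing with a fixed validation set. We determine when such values can be estimated. We consider kernel ridge regression with a bounded kernel, bounded labels, and a ridge proportional to the number $n$ of training points. The ball has a fixed radius in any divergence whose generator $\psi$ is finite, differentiable, strictly convex, and superlinear. The values are then $O(1/n)$. We prove that leave-one-out, Banzhaf, and Shapley values can be estimated with worst-case root mean squared error $o(1/n)$, from the training set and $m$ further samples, if and only if $(n+m)/\Gamma(A\sqrt n)\to\infty$ for every $A>0$, where $\Gamma=\psi\circ(\psi')^{-1}$. Validation data are therefore unnecessary exactly when $\psi(t)/t^2\to\infty$. The χ²-divergence lies on this boundary and fails: it needs $m/n\to\infty$. With $m=O(n)$, no method predicts even the signs of its leave-one-out values asymptotically better than a coin in the worst case. The Kullback–Leibler divergence needs $\log m/\sqrt n\to\infty$.

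## 1. Introduction

Data valuation assigns to each training point a share of a model's performance (Ghorbani & Zou, 2019; Wang & Jia, 2023). Performance is usually measured on a validation set, which a seller who has not yet met the buyers cannot choose. Lin et al. (2024) therefore measure it by the *distributionally robust generalization error* (DRGE), the largest error over a χ²-ball around the sampling distribution.

That distribution is unknown, so the robust values cannot be computed. Lin et al. bound the marginal improvement of DRGE from above using *model deviation*, the distance that the model moves when a point is added, and they use this distance as a proxy. An upper bound determines neither the size nor the sign of a value. One may hope that a better proxy would determine both. This leads to our question: *For which uncertainty sets can robust data values be recovered without validation data, and how much validation data do the other sets need?*

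We answer it for kernel ridge regression with bounded data, a ridge proportional to $n$, and the divergence balls of Sec. 2, in the worst case over kernels and distributions. Two effects set the threshold.

The first effect is an obstacle. An input that is too rare to be observed can absorb the adversary's divergence budget. The worst-case weights of the common inputs then change, and so does every data value. As a result, comparing two given models at distance $r$ takes about $\Gamma(1/r)$ samples, where $\Gamma$ depends only on the divergence.

The second effect helps. One training point moves the model by $O(1/n)$, which suggests a cost of $\Gamma(n)$. However, the trained model itself fluctuates on the scale $n^{-1/2}$, and we show that DRGE is nearly affine around it below that scale. The cost falls to about $\Gamma(\sqrt n)$. For the χ²-divergence, this has exactly the order of the training set size.

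Within this setting, our contributions are:

- Characterizing the number of validation samples that is necessary and sufficient for estimating leave-one-out (LOO), Banzhaf, and Shapley values to accuracy $o(1/n)$.
- Showing that validation-free estimation is possible exactly for generators that grow faster than $t^2$. For χ², no validation-free method improves on the error guaranteed by model deviation by more than a constant factor.
- Determining when the DRGE difference of two nearby models can be estimated, and proving a dimension-free smoothing property of trained models.
- Constructing, for χ² and $O(n)$ validation samples, two distributions that with high probability yield identical data but opposite signs for all $n$ LOO values.

## 2. Setting and Preliminaries

**Kernel ridge regression.** Let $\Phi$ be the feature map of a kernel with separable reproducing kernel Hilbert space $\mathcal H$. Assume $\|\Phi(x)\|\le1$ and $|y|\le1$. The points $z_j=(x_j,y_j)$ are i.i.d. from $P$. The first $n$ form the training set, the next $m\ge0$ form the validation set, and $N=n+m$. Fix $\lambda\in(0,1]$. For $S\subseteq[n]$, define

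$$f_S=\operatorname*{argmin}_{f\in\mathcal H}\sum_{j\in S}\ell_f(z_j)+\lambda n\|f\|^2,\qquad \ell_f(x,y)=(f(x)-y)^2 .$$

All models below lie in the ball $\mathcal B$ of radius $6/\lambda^2$. There the loss takes values in $[0,B]$ and is $L$-Lipschitz in $f$, with $B$ and $L$ depending only on $\lambda$. We write $PF$ for $\mathbb E_PF$.

**Uncertainty sets.** A generator $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous, strictly convex, and differentiable on $(0,\infty)$, with $\psi(1)=0$ and $\psi(t)/t\to\infty$. Fix an admissible $\psi$ and a radius $\varepsilon>0$. The DRGE is

$$R_P(f)=\sup\{P[W\ell_f]:\ W\ge0,\ PW=1,\ P\psi(W)\le\varepsilon\},\tag{1}$$

where $W$ is the likelihood ratio of a buyer's distribution. It is convex and $L$-Lipschitz on $\mathcal B$. For deterministic labels and $\psi(t)=(t-1)^2$, this is Definition 3.1 of Lin et al. (2024).

The conjugate $\psi^*(u)=\sup_{t\ge0}(ut-\psi(t))$ has a unique maximizer $w(u)=(\psi^*)'(u)$. The function $w$ is continuous and nondecreasing, and $w(u)=1$ only at $u=0$. For $u>0$ it is the inverse of $\psi'$, and we set

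$$\Gamma(u)=\psi(w(u)).$$

**Data valuation.** Fix a probability measure $\nu$ on $(0,1]$. The robust value of $z_i$ is the semivalue (Dubey et al., 1981)

$$\varphi_i(P)=\sum_{S\subseteq[n]\setminus\{i\}}\pi(S)\big[R_P(f_S)-R_P(f_{S\cup\{i\}})\big],\qquad \pi(S)=\int a^{|S|}(1-a)^{n-1-|S|}\,d\nu(a).$$

A point mass at $1$ gives LOO, a point mass at $1/2$ gives the Banzhaf value, and the uniform measure gives the Shapley value. With $C_0=2/\lambda^2$, model deviation gives

$$|R_P(f_S)-R_P(f_{S\cup\{i\}})|\le L\|f_S-f_{S\cup\{i\}}\|\le LC_0/n.\tag{2}$$

The second inequality is the usual stability bound (Bousquet & Elisseeff, 2002); see Equ. (11).

**Estimation error.** A valuation rule $\hat\varphi$ is any, possibly randomized, function of the $N$ points and of the kernel, $\psi$, $\varepsilon$, $\lambda$, and $\nu$. We measure its error on the scale of Equ. (2):

$$\mathcal E(n,m)=\inf_{\hat\varphi}\ \sup_{\Phi,P}\ \mathbb E\,\frac1n\sum_{i=1}^n\big(n\hat\varphi_i-n\varphi_i(P)\big)^2 .$$

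By Equ. (2), the rule that always outputs zero has error $O(1)$. The *plug-in rule* is $\hat\varphi_i=\varphi_i(P_N)$, where $P_N$ is the empirical distribution of all $N$ points.

## 3. The Validation Cost of Robust Data Values

Sec. 3.1 states the threshold. Secs. 3.2 and 3.3 give the two results behind it.

### 3.1. A Threshold for Every Admissible Divergence

**Theorem 3.1** (Validation threshold)**.** Fix $\psi,\varepsilon,\lambda,\nu$ as in Sec. 2. For any sequence $m_n\ge0$, we have $\mathcal E(n,m_n)\to0$ if and only if

$$\frac{n+m_n}{\Gamma(A\sqrt n)}\to\infty\quad\text{for every }A>0.\tag{3}$$

When (3) holds, the error of the plug-in rule tends to zero. Necessity already holds for the linear kernel on $\{-1,0,1\}$ with a known deterministic labeling function.

**Corollary 3.2** (Validation-free valuation)**.** In the same setting, $\mathcal E(n,0)\to0$ if and only if $\psi(t)/t^2\to\infty$.

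The proofs are in Appendices A.4 and A.5. The threshold does not depend on the radius or on the semivalue. Table 1 lists the common cases. The Cressie–Read generator of order $q>1$ is $(t^q-qt+q-1)/(q(q-1))$.

*Table 1.* Validation data needed for $\mathcal E(n,m)\to0$.

| Divergence | Growth of $\Gamma(u)$ | Necessary and sufficient |
|---|---|---|
| Cressie–Read, $q>2$ | $u^{q/(q-1)}$ | no validation data |
| χ² | $u^2$ | $m/n\to\infty$ |
| Cressie–Read, $1<q<2$ | $u^{q/(q-1)}$ | $m/n^{q/(2q-2)}\to\infty$ |
| Kullback–Leibler | $ue^u$ | $\log m/\sqrt n\to\infty$ |

The need for validation data comes from robustness itself. For the ordinary risk, the gradient of $f\mapsto(P_N-P)\ell_f$ has root mean squared supremum $O(N^{-1/2})$ on $\mathcal B$. The plug-in rule then has error $O(1/n)$ with $m=0$. For a χ²-ball of any fixed positive radius, the proof shows that $\mathcal E(n,0)$ is bounded away from zero for large $n$. Thus the guarantee in Equ. (2) can be improved by at most a constant factor.

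This does not contradict Theorem 3.3 of Lin et al. (2024). That result is an upper bound, and it also assumes that all likelihood ratios in the ball are at most a constant $M_1$. In a χ²-ball, an event of probability $p\le1/(1+\varepsilon)$ can receive ratio $1+\sqrt{\varepsilon(1-p)/p}$. A fixed $M_1$ therefore excludes rare events, and with them every continuous distribution. We study the ball without this assumption.

### 3.2. Comparing Two Nearby Models

**Theorem 3.3** (Cost of a comparison)**.** Fix $\psi,\varepsilon,\lambda$, and let $r\to0$ with $N=N(r)$. Consider estimating $R_P(f')-R_P(f)$ from $N$ samples, for given $f,f'\in\mathcal B$ with $\|f-f'\|\le r$. A mean absolute error of $o(r)$, uniformly over $\Phi,P,f,f'$, is possible if and only if $N/\Gamma(A/r)\to\infty$ for every $A>0$. In that case $R_{P_N}(f')-R_{P_N}(f)$ achieves it.

The proof is in Appendix A.2. For Cressie–Read order $q>2$, the cost $r^{-q/(q-1)}$ is smaller than the $r^{-2}$ samples needed to estimate either risk to accuracy $r$. For the χ²-divergence and $r=1/n$, the cost is $n^2$. Theorem 3.1 improves on this because a trained model is not an arbitrary model.

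### 3.3. Smoothing by the Training Sample

**Theorem 3.4** (DRGE is nearly affine around a trained model)**.** Fix $\psi,\varepsilon,\lambda$. For all $\gamma,a_0\in(0,1)$ there are $\sigma>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $\Phi$ and $P$, every fixed $S\subseteq[n]$ with $|S|\ge a_0n$, and every fixed $h\in\mathcal H$ with $\|h\|\le\sigma/\sqrt n$,

$$\mathbb E\big[R_P(f_S+h)+R_P(f_S-h)-2R_P(f_S)\big]\le\gamma\sigma/\sqrt n .$$

The proof is in Appendix A.3. It splits $h$ into two parts. One part can be imitated by slightly tilting the distribution of the training data, so its effect on the expected DRGE is smooth. The other part changes the losses of most points by nearly the same amount, and DRGE responds linearly to such a change.

We may therefore stretch the step from $f_S$ to $f_{S\cup\{i\}}$ by a factor of order $\sqrt n$ while barely changing its slope. Theorem 3.3 is then needed only at $r\asymp n^{-1/2}$.

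## 4. Distributions That Hide the Signs of Data Values

Data selection uses the order of the values rather than their size. The obstruction affects the order too. Write $\mathcal M_i=\|f_{[n]}-f_{[n]\setminus\{i\}}\|$.

**Theorem 4.1** (Reversal of all LOO values)**.** Fix $\psi,\varepsilon,\lambda$, and let $A>0$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, there are distributions $P_0,P_1$ on $\{-1,0,1\}$, with a common labeling function and the linear kernel, that have the following property. For every $N\ge n$, their samples can be coupled so that, with probability at least $1-\delta-\varepsilon N/\Gamma(A\sqrt n)$, the samples are identical and the LOO values satisfy

$$\varphi_i(P_0)\,\varphi_i(P_1)<0,\qquad \min_{j\in\{0,1\}}|\varphi_i(P_j)|\ge c\,\mathcal M_i,\qquad \mathcal M_i\ge c/n\qquad\text{for all }i\in[n].$$

The proof is in Appendix A.6. On this event, a predicted sign is correct for at most one of the two distributions. For χ² we have $\Gamma(A\sqrt n)=A^2n/4$. If $m=O(n)$, the event can therefore be made arbitrarily likely. Hence the worst-case expected fraction of correct signs is at most $1/2+o(1)$ for every rule. This includes rules built from model deviation, influence functions, or cross-validation.

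The hard distributions have two characteristics. The losses of the common inputs are tied to within $O(n^{-1/2})$, and one of the distributions also contains a rare input with a larger loss. Both distributions may depend on $n$, so the statement concerns uniform guarantees.

## 5. Related Work

Validation-free scores include data volume (Xu et al., 2021) and model deviation (Lin et al., 2024). Wang & Jia (2023) study how semivalues respond to noise in the utility. Our lower bounds apply to every score when the target is the robust population value.

Duchi & Namkoong (2021) study estimation of the robust risk itself. For Cressie–Read order $q$, the rate is $N^{-1/\max\{2,\,q/(q-1)\}}$ up to logarithms. They also give lower bounds in terms of the growth of a general generator. Estimating both risks in a marginal improvement to accuracy $1/n$ in this way costs about $n^{\max\{2,\,q/(q-1)\}}$ samples. Theorem 3.1 lowers the exponent to $q/(2q-2)$ and shows that the resulting requirement on $n+m$ is necessary.

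The closest negative result is that of Levy et al. (2020, Proposition 6). They show that the variance of the mini-batch gradient of the χ²-constrained risk need not vanish with the batch size, in contrast to conditional value at risk. Their result concerns one estimator at a chosen parameter. We take from these two papers the idea of perturbing a robust objective with a rare high-loss point, and we prove bounds for all estimators at a trained model.

Our other tools are classical. They are Le Cam's two-point method, local tilting of a distribution (van der Vaart, 1998), smoothing a convex function by noise (Duchi et al., 2012), and the chord argument by which convergence of convex functions gives convergence of slopes (Rockafellar, 1970).

## 6. Conclusion and Future Work

In the setting of Sec. 2, robust data values can be estimated uniformly to accuracy $o(1/n)$ exactly when the sample size outgrows $\Gamma(A\sqrt n)$ for every $A$. With a χ²-ball, no refinement of model deviation achieves this without validation data. With any superquadratic admissible generator, the plug-in rule does. Three questions remain open: 1) the optimal rates above the threshold; 2) smaller ridges, including interpolation, and trained neural networks; 3) Wasserstein and maximum mean discrepancy balls.

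## A. Theoretical Results

Constants $C$ depend only on $\psi,\varepsilon,\lambda$. All $O(\cdot)$ and $o(\cdot)$ terms in the upper bounds are uniform over kernels, distributions, and coalitions.

We use the standard dual formula (Shapiro, 2017; Duchi & Namkoong, 2021). For any probability measure $\mu$ and bounded loss,

$$R_\mu(f)=\inf_{t\in\mathbb R,\ \tau>0}J_\mu(f,t,\tau),\qquad J_\mu(f,t,\tau)=t+\tau\varepsilon+\tau\,\mu\Big[\psi^*\Big(\frac{\ell_f-t}{\tau}\Big)\Big].\tag{4}$$

Since $\psi$ is superlinear, for every $\eta\in(0,1)$ there is $H_\eta>1$ such that, for all $\mu$ and $W\ge0$,

$$\mu\psi(W)\le\varepsilon+1\quad\Longrightarrow\quad\mu\big[W\,\mathbf 1\{W>H_\eta\}\big]\le\eta.\tag{5}$$

### A.1. The Hard Distributions

Take $\Phi(x)=x$ on $\{-1,0,1\}$, so that a model is a slope $\theta$. Let $b\in(0,1/2]$, $\beta\in[0,1)$, and $|\theta_*|\le1/2$. The label is $1$ at $x=0$ and $\theta_*x+b$ at $x=\pm1$. In the coordinate $\vartheta=\theta-\theta_*$, the losses are

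$$\ell_\vartheta(0)=1,\qquad \ell_\vartheta(x)=\vartheta^2+b^2-2b\vartheta x\quad(x=\pm1).$$

Let $P_0$ be the distribution on $\{\pm1\}$ with mean $\beta$, and let $P_1=(1-p)P_0+p\delta_0$. Denote their DRGEs by $R_0$ and $R_1$. Let $s$ be the largest value of $-\mathbb E_Qx$ over the ball around $P_0$. Then

$$R_0(\vartheta)=\vartheta^2+b^2+2bs\vartheta\qquad(\vartheta\ge0).\tag{6}$$

**Lemma A.1.** For each $\kappa>0$ there is $c_\kappa>0$, depending only on $\kappa$ and $\psi$, with the following property. Fix $b$ and $\beta$. For all large $u$ there is $p\in(0,\varepsilon/\Gamma(u)]$ such that every difference quotient of $R_1$ on $[0,h]$, where $h=c_\kappa/(bu)$, is within $2b\kappa$ of $-2b\beta$. If $\beta=0$, then $R_0-R_1$ is even, and it is nondecreasing on $[0,\infty)$.

*Proof.* Choose $c_\kappa$ so that $w(9c_\kappa)-w(-9c_\kappa)\le\kappa/4$. Put $w_1=w(u)$ and $w_0=(1-pw_1)/(1-p)$. For $p\le\varepsilon/\Gamma(u)$ we have $pw_1\le\varepsilon w_1/\psi(w_1)\to0$, so $w_0\to1$ as $u\to\infty$. By the intermediate value theorem, some $p\in(0,\varepsilon/\Gamma(u)]$ satisfies

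$$(1-p)\psi(w_0)+p\psi(w_1)=\varepsilon .$$

Set $v=\psi'(w_0)$, $\tau=(1-b^2)/(u-v)$, and $t=b^2-\tau v$. For large $u$, we have $|v|\le c_\kappa$ and $\tau\ge1/(2u)$.

Let $W$ equal $w_1$ at $0$ and $w_0$ at $\pm1$. It satisfies both integral constraints of Equ. (1) with equality, and $W=w((\ell_0-t)/\tau)$. Hence $P_1[W\ell_0]=J_{P_1}(0,t,\tau)=R_1(0)$.

Let $\beta'=(1-p)w_0\beta$, and define the convex function $e(\vartheta)=R_1(\vartheta)-R_1(0)+2b\beta'\vartheta$. Using $W$ in Equ. (1) gives $e\ge0=e(0)$. For an upper bound, note that $\ell_\vartheta\le\vartheta^2+\ell_0-2b\vartheta x$ at all three inputs. Equ. (4) at $(t+\vartheta^2,\tau)$ gives

$$R_1(\vartheta)\le R_1(0)+\vartheta^2+\tau(1-p)\,P_0\big[\psi^*(v-2b\vartheta x/\tau)-\psi^*(v)\big].$$

At $\vartheta=2h$, the arguments of $\psi^*$ lie in $[-9c_\kappa,9c_\kappa]$, where its derivative is within $\kappa/4$ of $w_0$. Thus $e(2h)\le4h^2+bh\kappa$. By convexity, the difference quotients of $e$ on $[0,h]$ lie in $[0,4h+b\kappa]$. Since $h\to0$ and $\beta'\to\beta$, the first claim follows.

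Now let $\beta=0$. Evenness follows from symmetry. Replacing the input $0$ by a uniform sign maps $P_1$ to $P_0$ and preserves means. By Jensen's inequality, it does not increase the divergence. Hence $-\mathbb E_Qx\le s$ throughout the ball around $P_1$. For $0\le\vartheta<\vartheta'$, this gives

$$R_1(\vartheta')-R_1(\vartheta)\le\vartheta'^2-\vartheta^2+2bs(\vartheta'-\vartheta)=R_0(\vartheta')-R_0(\vartheta).\qquad\square$$

**The symmetric pair.** Take $\beta=\theta_*=0$ and $b=1/2$. Then $s>0$ by continuity of $\psi$, and we take $\kappa=s/2$. The function $\rho=R_0-R_1$ is even and nondecreasing on $[0,\infty)$. Its difference quotients on $[0,2c_\kappa/u]$ are at least $s/2$. If $N\le M\Gamma(u)$ for a constant $M$ and $u$ is large, then, as measures,

$$P_1^{\otimes N}\ge(1-p)^NP_0^{\otimes N}\ge e^{-2M\varepsilon}P_0^{\otimes N}.\tag{7}$$

### A.2. Proof for Theorem 3.3

We first show that approximate optimality conditions determine the worst-case weights, uniformly in the loss.

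**Lemma A.2.** Let $\ell$ be bounded and $W_j=w((\ell-t_j)/\tau_j)$ for $j=1,2$, with $0<\tau_1\le\tau_2$. Suppose that $|PW_j-1|\le\delta$ and $P\psi(W_j)\le\varepsilon+1$. If $\tau_1<\tau_2$, suppose also that $P\psi(W_1)\le P\psi(W_2)+\delta$. Then $P|W_1-W_2|\le\omega(\delta)$, where $\omega$ depends only on $\psi$ and $\varepsilon$, and $\omega(\delta)\to0$ as $\delta\to0$.

*Proof.* If $\tau_1=\tau_2$, the two weights are ordered pointwise, so their distance is at most $2\delta$. Otherwise the two affine functions $\ell\mapsto(\ell-t_j)/\tau_j$ cross at a common value $u_*$. With $c=w(u_*)$, the weight $W_2$ lies between $c$ and $W_1$ pointwise. Fix $\eta\in(0,1)$ and let $H=H_\eta$.

If $c>H$, then $W_1>W_2$ implies $W_1>H$, so $P(W_1-W_2)_+\le\eta$ by Equ. (5). If $c<\eta$, then $W_2>W_1$ implies $W_2<\eta$, so $P(W_2-W_1)_+\le\eta$. In both cases $P|W_1-W_2|\le2\eta+2\delta$.

Suppose that $c\in[\eta,H]$. The function $\psi_c(t)=\psi(t)-\psi'(c)t$ increases strictly as $t$ moves away from $c$. Hence $F=\psi_c(W_1)-\psi_c(W_2)\ge0$, and the hypotheses give

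$$PF\le\delta\Big(1+2\max_{[\eta,H]}|\psi'|\Big).$$

By compactness, there is $\kappa_\eta>0$, independent of $c$, such that $F\ge\kappa_\eta$ wherever $W_1,W_2\le H$ and $|W_1-W_2|\ge\eta$. The set where either weight exceeds $H$ contributes at most $2\eta$ to the distance. Therefore $P|W_1-W_2|\le3\eta+H\,PF/\kappa_\eta$. Let $\delta\to0$ and then $\eta\to0$. □

*Proof of sufficiency.* **Step 1: bounding the multiplier.** Fix $\gamma>0$ and let $\tau_0=\gamma r$. Let $R^\circ_\mu$ be the infimum in Equ. (4) over $\tau\ge\tau_0$. The quantity $\tau\psi^*(a/\tau)=\sup_{t\ge0}(at-\tau\psi(t))$ is nonincreasing in $\tau$, so

$$0\le R^\circ_\mu-R_\mu\le\varepsilon\gamma r.\tag{8}$$

Choose $a\in(0,1)$ with $\psi(1\pm a)\le\varepsilon/2$. Using $1\pm a$ in the definition of $\psi^*$ gives $J_\mu\ge a|t|+\tau\varepsilon/2$. The restricted infimum is therefore attained.

With $W=w((\ell_f-t)/\tau)$, we have $\partial_tJ_\mu=1-\mu W$ and $\partial_\tau J_\mu=\varepsilon-\mu\psi(W)$. A minimizer thus satisfies

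$$\mu W=1,\qquad \mu\psi(W)\le\varepsilon,\qquad \mu\psi(W)=\varepsilon\ \text{ if }\tau>\tau_0.\tag{9}$$

The first condition forces $t\in[0,B]$. For small $r$, both $W$ and $\psi(W)$ are therefore bounded everywhere by $M_r=\Gamma(B/\tau_0)\ge\psi(0)$. By hypothesis, $M_r/N\to0$.

The function $R^\circ_\mu$ is monotone in the loss and commutes with adding a constant to it. It is therefore Lipschitz along the segment from $f$ to $f'$, which we parametrize by $[0,1]$. Wherever it is differentiable, it touches $J_\mu(\cdot,t,\tau)$ from below, so its derivative is $Lr\,\mu[Wd]$. Here $Lr\,d$ is the derivative of the loss along the segment, and $|d|\le1$.

Fix a point of the segment, with loss $\ell$. Let $W$ and $\hat W$ be the weights of minimizers for $P$ and $P_N$. We show that $\mathbb E|P_N[\hat Wd]-P[Wd]|\to0$ uniformly.

**Step 2: a relative deviation bound.** Define

$$Z=\max_{d'\in\{1,d\}}\ \sup_{a\in\mathbb R}\frac{|(P_N-P)[d'\mathbf 1\{\ell>a\}]|}{P(\ell>a)+1/M_r}.$$

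Consider the thresholds $a$ with $P(\ell>a)\le q$. After symmetrization and sorting the sample by $\ell$, the numerators become partial sums of independent random signs with coefficients at most $1/N$. The expected number of terms is at most $Nq$. By Doob's inequality, the expected supremum of these numerators is at most $4\sqrt{q/N}$. Summing over the dyadic ranges $q=2^j/M_r$, $j\ge0$, gives $\mathbb EZ\le C\sqrt{M_r/N}\to0$.

Let $F$ be any continuous nondecreasing function of $\ell$ with values in $[0,M_r]$. Integrating over its level sets gives $|(P_N-P)[Fd']|\le Z(1+PF)$. When $Z\le1/2$, the case $d'=1$ bounds the right side by $2Z(1+P_NF)$. Apply this to

$$\hat W,\qquad \psi(\max\{\hat W,1\}),\qquad \psi(0)-\psi(\min\{\hat W,1\}).$$

By Equ. (9), the empirical means of these functions are at most $C$. Hence the means of $\hat W$, $\hat Wd$, and $\psi(\hat W)$ under $P_N$ and under $P$ differ by at most $CZ$.

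**Step 3: conclusion.** If the two multipliers differ, the larger exceeds $\tau_0$, so its budget constraint in Equ. (9) is tight. For small $Z$, Lemma A.2 therefore applies to $W$ and $\hat W$ with $\delta=CZ$. It gives

$$|P_N[\hat Wd]-P[Wd]|\le CZ+\omega(CZ).$$

The left side never exceeds $2$, so its expectation tends to zero uniformly. Integrating along the segment and using Equ. (8), the plug-in error is at most $2\varepsilon\gamma r+o(r)$. Since $\gamma$ is arbitrary, it is $o(r)$. □

*Proof of necessity.* Suppose that $N\le M\Gamma(A/r)$ along a subsequence. Use the symmetric pair with $u=A/r$, and compare the slopes $0$ and $r$. The two targets differ by

$$\rho(r)-\rho(0)\ge(s/2)\min\{1,2c_\kappa/A\}\,r .$$

By Equ. (7) and the triangle inequality, the two mean errors of any estimator sum to at least $e^{-2M\varepsilon}$ times this amount. □

### A.3. Proof for Theorem 3.4

Let $k=|S|$ and $\Phi_j=\Phi(x_j)$. Define

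$$G=\frac kn P[\Phi\otimes\Phi]+\lambda I,\qquad \hat G_S=\frac1n\sum_{j\in S}\Phi_j\otimes\Phi_j+\lambda I,\qquad f_0=\frac knG^{-1}P[y\Phi].$$

Let $\xi(z)=(y-f_0(x))\Phi(x)$, $\bar\xi=\xi-P\xi$, and $V=P[\bar\xi\otimes\bar\xi]$. Then $\|f_0\|,\|f_S\|\le1/\lambda$ and $\|\xi\|\le2/\lambda$. Since $\lambda f_0=(k/n)P\xi$, the normal equations give

$$f_S=f_0+\frac1n\hat G_S^{-1}\sum_{j\in S}\bar\xi(z_j).$$

Let $\tilde f$ be the same expression with $G$ in place of $\hat G_S$. We have $\mathbb E\|\hat G_S-G\|_{\rm HS}^2\le1/n$. Hence $\mathbb E\|f_S-\tilde f\|\le C/n$ by the Cauchy–Schwarz inequality. Both $f_S$ and $\tilde f$ have mean squared distance at most $C/n$ from $f_0$.

For any $f$ and $h$, we have $\ell_{f+h}-\ell_f=-2\langle\xi,h\rangle+2(f-f_0)(x)h(x)+h(x)^2$. Combining this with Equ. (1) and (5) gives, for every $\mu$ and $\eta$,

$$\big|R_\mu(f+h)-R_\mu(f)+2\langle P\xi,h\rangle\big|\le2H_\eta\sqrt{\mu\langle\bar\xi,h\rangle^2}+\|h\|\big(C\eta+2\|f-f_0\|+\|h\|\big).\tag{10}$$

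*Proof.* Write $R=R_P$. Replacing $f_S$ by $\tilde f$ costs $O(1/n)$. For $\alpha\in(0,1)$, put

$$v=(V+\alpha G)^{-1}Gh,\qquad h_1=G^{-1}Vv,\qquad h_2=\alpha v .$$

Then $h=h_1+h_2$ and $\langle v,Vv\rangle+\alpha\langle v,Gv\rangle=\langle v,Gh\rangle$. Since $\lambda I\preceq G\preceq2I$, it follows that

$$\|h_2\|\le C\|h\|,\qquad \langle h_2,Vh_2\rangle\le C\alpha\|h\|^2 .$$

Apply Equ. (10) at $\tilde f\pm h_1$ with the increments $\pm h_2$. The two linear terms cancel. Replacing $h$ by $h_1$ in the expected second difference therefore costs at most $C(H_\eta\sqrt\alpha+\eta)\sigma/\sqrt n+O(1/n)$.

To treat $h_1$, let $\zeta(z)=(n/k)\langle\bar\xi(z),v\rangle$. It has mean zero, and $\|\zeta\|_\infty\le C\sigma/(a_0\alpha\sqrt n)$. For large $n$, $(1\pm\zeta)P$ are thus probability measures.

Independently for each $j$, couple $z_j$ with $z_j^\pm\sim(1\pm\zeta)P$ so that they differ with probability at most $\|\zeta\|_\infty$. Let $\tilde f^\pm$ be $\tilde f$ evaluated at the points $z_j^\pm$, with $f_0$, $G$, and $\bar\xi$ unchanged. Then $\tilde f^\pm-\tilde f$ is a sum of independent terms, with mean $\pm h_1$ and total variance at most $C\|\zeta\|_\infty/n$. Hence

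$$\mathbb ER(\tilde f\pm h_1)=\mathbb ER(\tilde f^\pm)+O(n^{-3/4}).$$

Let $\Lambda_\pm=\prod_{j\in S}(1\pm\zeta(z_j))$ and $\iota=kP\zeta^2\le C\sigma^2/(a_0\alpha)^2$. If $\iota\le1$, then

$$\mathbb E(\Lambda_++\Lambda_--2)^2=2(1+\iota/k)^k+2(1-\iota/k)^k-4\le4(\cosh\iota-1)\le4\iota^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E[R(\tilde f^+)+R(\tilde f^-)-2R(\tilde f)]=\mathbb E\big[(\Lambda_++\Lambda_--2)(R(\tilde f)-R(f_0))\big]\le C\iota/\sqrt n .$$

Altogether, the expected second difference is at most

$$C\Big(\eta+H_\eta\sqrt\alpha+\frac{\sigma}{a_0^2\alpha^2}\Big)\frac\sigma{\sqrt n}+O(n^{-3/4}).$$

Choose $\eta$, then $\alpha$, then $\sigma$ small, and finally $n_0$ large. □

### A.4. Proof for Theorem 3.1

*Proof of sufficiency.* Assume (3). Write $R=R_P$ and $g=R_{P_N}-R$. Fix $a_0\in(0,1)$, a coalition $S$ with $|S|\ge a_0n$, and $i\notin S$. We use the notation of Appendix A.3.

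**Step 1: a local uniform bound.** For each fixed $D$, we claim that

$$\sqrt n\ \mathbb E\sup_{\|h\|\le D/\sqrt n}|g(f_0+h)-g(f_0)|\to0 .$$

Let $\Pi$ project onto the $d$ leading eigenvectors of $V$, or onto $\mathcal H$ if its dimension is smaller. Put $h'=h-\Pi h$. Since $\operatorname{tr}V\le C$, we have $\langle h',Vh'\rangle\le C\|h\|^2/d$. Moreover, $\hat V=P_N[\bar\xi\otimes\bar\xi]$ satisfies $\mathbb E\|\hat V-V\|_{\rm HS}^2\le C/N$. Subtracting Equ. (10) for $P_N$ and for $P$ gives

$$|g(f_0+h)-g(f_0+\Pi h)|\le C\|h\|\Big(H_\eta d^{-1/2}+H_\eta\|\hat V-V\|_{\rm HS}^{1/2}+\eta+\|h\|\Big).$$

The vectors $\Pi h$ have a deterministic $\eta/\sqrt n$-net of size at most $(1+2D/\eta)^d$. The function $g$ is $2L$-Lipschitz, and Theorem 3.3 with $r=D/\sqrt n$ applies at each net point. Let $n\to\infty$, then $d\to\infty$, then $\eta\to0$. This proves the claim.

**Step 2: stretching the marginal step.** The normal equations give

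$$\Delta:=f_{S\cup\{i\}}-f_S=\frac1n\,\hat G_{S\cup\{i\}}^{-1}\big(y_i-f_S(x_i)\big)\Phi_i .\tag{11}$$

Let $\Delta_0=G^{-1}\xi(z_i)/n$, which is independent of $f_S$. Both vectors have norm at most $C_0/n$, and $\mathbb E\|\Delta-\Delta_0\|\le Cn^{-3/2}$.

Fix $\gamma$, take $\sigma$ from Theorem 3.4, and set $T=\sigma\sqrt n/C_0$. For large $n$ we have $T\ge1$, so every convex $F$ satisfies

$$F(f_S)-F(f_S-T\Delta)\le T\big[F(f_S+\Delta)-F(f_S)\big]\le F(f_S+T\Delta)-F(f_S).$$

Applying this to $R$ and to $R_{P_N}$ yields

$$T|g(f_S+\Delta)-g(f_S)|\le\big[R(f_S+T\Delta)+R(f_S-T\Delta)-2R(f_S)\big]+\max_\pm|g(f_S\pm T\Delta)-g(f_S)| .$$

In the bracket, replacing $\Delta$ by $\Delta_0$ costs $O(1/n)$ in expectation. Conditionally on $z_i$, Theorem 3.4 then bounds its expectation by $\gamma\sigma/\sqrt n$.

The last term is always at most $2L\sigma/\sqrt n$. Since $\mathbb E\|f_S-f_0\|^2\le C/n$, Step 1 shows that it is $o(n^{-1/2})$ in probability, and hence in expectation. Therefore

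$$n\,\mathbb E|g(f_{S\cup\{i\}})-g(f_S)|\le C_0\gamma+o(1).$$

The number $\gamma$ is arbitrary, and $n|g(f_{S\cup\{i\}})-g(f_S)|\le2LC_0$ for every coalition. The second moment of this quantity thus tends to zero uniformly over $|S|\ge a_0n$.

**Step 3: averaging.** By Jensen's inequality, $\mathbb E(n\hat\varphi_i-n\varphi_i)^2$ is at most the $\pi$-average of these second moments. The coalitions with $|S|<a_0n$ have total weight at most $\nu((0,2a_0])+o(1)$. Letting $a_0\to0$ completes the proof. □

*Proof of necessity.* If (3) fails, then $N\le M\Gamma(A\sqrt n)$ along a subsequence, for some $A$ and $M$. Use the symmetric pair with $u=A\sqrt n$. Under $P_0$, the inputs are independent uniform signs, and $f_S$ has slope

$$\theta_S=\frac{\sum_{j\in S}x_j}{2(|S|+\lambda n)} .$$

Put $d_i=n(\varphi_i(P_1)-\varphi_i(P_0))=n\sum_S\pi(S)[\rho(\theta_{S\cup\{i\}})-\rho(\theta_S)]$. By Equ. (7) and exchangeability, the errors of any rule under $P_0$ and $P_1$ sum to at least $\frac12e^{-2M\varepsilon}\,\mathbb E_{P_0}d_1^2$. It remains to bound this expectation from below.

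Let $Y=x_1\sum_{j=2}^nx_j/\sqrt n$, so that $\mathbb EY^2\le1$. For $1\notin S$ we have $\mathbb E[Y\rho(\theta_S)]=0$. Put $k=|S|+1$ and $Z_k=k^{-1/2}\sum_{j\in S\cup\{1\}}x_j$. Signs outside $S\cup\{1\}$ average out, and those inside are exchangeable. Hence

$$n\,\mathbb E[Y\rho(\theta_{S\cup\{1\}})]=\sqrt n\,\mathbb E\big[(Z_k^2-1)\rho(\theta_{S\cup\{1\}})\big]=\operatorname{Cov}\Big(Z_k^2,\ \sqrt n\,\rho(b_kZ_k/\sqrt n)\Big),$$

where $b_k=\sqrt{kn}/(2(k+\lambda n))$. With an independent copy $Z_k'$, this covariance equals

$$\tfrac12\,\mathbb E\Big[(Z_k^2-Z_k'^2)\,\sqrt n\,\big(\rho(b_kZ_k/\sqrt n)-\rho(b_kZ_k'/\sqrt n)\big)\Big].$$

The integrand is nonnegative, because $\rho$ is nondecreasing in the absolute value of its argument.

Choose $a_0>0$ with $\nu((2a_0,1])\ge1/2$. For large $n$, the coalitions with $k\ge a_0n$ have weight at least $1/3$. For these coalitions, $b_k\in[b_-,b_+]$ with positive constants $b_\pm$. Let $z=2c_\kappa/(Ab_+)$, and consider the event

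$$|Z_k'|\le z/3,\qquad 2z/3\le|Z_k|\le z .$$

On this event, both arguments of $\rho$ have absolute value at most $2c_\kappa/u$. The integrand is then at least $(z^2/3)(s/2)(b_-z/3)$. By the central limit theorem, the probability of the event is bounded away from zero for large $k$.

Thus $\mathbb E[Yd_1]\ge c$ for some $c>0$ independent of $n$. The Cauchy–Schwarz inequality gives $\mathbb E_{P_0}d_1^2\ge c^2$. □

### A.5. Proof for Corollary 3.2

*Proof.* Since $\Gamma$ is increasing, condition (3) with $m_n=0$ is equivalent to $\Gamma(u)=o(u^2)$. Substituting $u=\psi'(t)$, this says that $\psi'(t)^2/\psi(t)\to\infty$.

If this holds, then $(\sqrt\psi)'(t)\to\infty$, so $\psi(t)/t^2\to\infty$. Conversely, convexity gives $\psi'(t)\ge\psi(t)/t$ for $t>1$, and hence $\psi'(t)^2/\psi(t)\ge\psi(t)/t^2$. □

### A.6. Proof for Theorem 4.1

*Proof.* Use the construction of Appendix A.1. Choose $\beta\in(0,\lambda)$ so small that the distribution on $\{\pm1\}$ with mean $-\beta$ lies in the ball around $P_0$. Then $s\ge\beta$. Set

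$$\kappa=\frac\beta2,\quad D=\frac2{\sqrt\delta},\quad b=\min\Big\{\frac12,\sqrt{\frac{c_\kappa}{2AD}}\Big\},\quad u=A\sqrt n,\quad\theta_*=\frac b\lambda\Big(\beta-\frac D{\sqrt n}\Big).$$

For large $n$ we have $|\theta_*|\le1/2$, and Lemma A.1 applies with $h\ge2bD/\sqrt n$. On $[0,h]$, the difference quotients of $R_0$ are at least $2b\beta$ by Equ. (6). Those of $R_1$ are at most $-b\beta$.

Couple the samples through the mixture $P_1=(1-p)P_0+p\delta_0$. They differ with probability at most $Np\le\varepsilon N/\Gamma(A\sqrt n)$. For the sample from $P_0$, let $Z=n^{-1/2}\sum_{j\le n}(x_j-\beta)$. The trained models have coordinates

$$\vartheta_{[n]}=\frac{b(D+Z)}{(1+\lambda)\sqrt n},\qquad \vartheta_{[n]\setminus\{i\}}-\vartheta_{[n]}=\frac{\vartheta_{[n]}-bx_i}{(1+\lambda)n-1}.$$

By Chebyshev's inequality, $|Z|\le D/2$ with probability at least $1-\delta$. On this event and for large $n$, all $n+1$ coordinates lie in $[0,h]$. Moreover, $\vartheta_{[n]\setminus\{i\}}-\vartheta_{[n]}=-x_i\mathcal M_i$ with $\mathcal M_i\ge b/(4n)$. Therefore, for every $i$,

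$$x_i\,\varphi_i(P_0)\le-2b\beta\,\mathcal M_i,\qquad x_i\,\varphi_i(P_1)\ge b\beta\,\mathcal M_i .$$

The theorem follows with $c=b\min\{\beta,1/4\}$. □
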